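# The price of not knowing the size of the model error in minimax robust active learning

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adaptation; approximate linearity; experimental design; leverage; minimax; model uncertainty; sequential sampling.

*MSC 2020:* Primary 62K05, 62F35; secondary 62C20, 62L05

*Abstract:* Minimax robust designs for approximately linear regression depend on the size of the model error, which the investigator does not know. We determine what this ignorance costs. The model has $d$ regressors and bounded relative leverages, the sample size satisfies $\log n\ll d\ll n/\log n$, and the model error is any square integrable function. We first find the asymptotic minimax risk, over all sequential designs and all estimators, when the size of the error is known. We then construct a three-batch procedure that uses neither this size nor the noise variance. Its maximum risk is asymptotically within a factor $1+1/e$ of the minimax risk for all sizes simultaneously, from an exactly correct model to a grossly wrong one. No smaller constant is valid for all models, and without sequential sampling no constant below 2 is. For a class that includes site-specific regressions we obtain the exact price for each model. For first-order models in many independent predictors the price is 1.

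## 1. INTRODUCTION AND SUMMARY

An investigator knows the distribution $Q$ of a population of inputs $x\in\chi$, and can afford $n$ responses $Y=y(x)+\varepsilon$, with error variance $\sigma^2$. She will fit a model $f'(x)\theta$ with $d$ regressors, although in truth

$$y(x)=f'(x)\theta+\psi(x),\qquad \int f\psi\,dQ=0,\qquad \int\psi^2dQ\le\tau^2. \tag{1}$$

Where she should sample depends on $\tau$. If $\tau=0$ she should use a classical I-optimal design. If bias and variance are comparable, as in Box & Draper (1959), the designs of Huber (1975) and their successors apply; see Wiens (2015) and Waite & Woods (2022). For larger $\tau$, Nie, Wiens, & Zhai (2018), henceforth NWZ, showed that the sampling variation of the bias becomes important. Their sampling weights move from the square root of the leverage to the leverage itself as $\nu=\tau^2/(\sigma^2+\tau^2)$ goes from 0 to 1. Azriel (2023) made this solution explicit.

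These answers presuppose that $\tau/\sigma$ is known, and recent work continues to leave the corresponding tuning constant to the user (Wiens 2025; Hu & Wiens 2026). An active learner, however, may look at some responses before choosing the other inputs. Can she do nearly as well as an oracle who is told $\tau$? She cannot simply estimate $\tau$, because the least favourable $\psi$ of NWZ is a narrow spike, which a pilot sample will miss.

Compromises between efficiency and robustness go back to Hodges & Lehmann (1952) and Bickel (1984). Our criterion, the worst ratio to the risk of the oracle, is that of Armstrong, Kline, & Sun (2024), who compute it for a scalar parameter and a given data set. Closest to our problem is the work of Epanomeritakis & Viviano (2025). They use this ratio to choose an experiment in advance, when finitely many external estimates may be biased. In a different tradition, Chen & Price (2019) and Dereziński et al. (2019) obtain errors of order $(\sigma^2+\tau^2)d/n$ without knowing $\tau$. Bounds of that kind do not register the gain available from an optimal design when the model is nearly right.

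We show that, when there are many regressors, one procedure has asymptotic efficiency at least $e/(e+1)\approx73\%$ relative to the oracle, for every $\tau$. This guarantee is the best possible.

The constant can be explained as follows. Let $\psi$ be a tall spike on a set that $n$ points sampled by leverage would hit $a$ times on average. If the spike is never seen, the squared error can be $a$ times the minimax risk. When a fraction $\alpha$ of the sample is drawn by leverage this has probability about $e^{-\alpha a}$, and $\max_a ae^{-\alpha a}=1/(e\alpha)$. If instead the model is correct, these $\alpha n$ points may be wasted, at a cost of a factor $1/(1-\alpha)$. Both factors equal $1+1/e$ at $\alpha=1/(e+1)$. Most of our work goes into showing that nothing else has to be paid for.

The problems are formulated in Section 2 and solved in Section 3, where the main result is Theorem 3. The procedure is described in Section 4, and Section 5 shows that the constant is sharp. The longer proofs are in the Appendix.

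### 1.1. Case Study—Description

NWZ analyze ice thickness data with a separate straight line at each of 188 sites, so that $d=376$. We use the following idealization. There are $G$ equally weighted sites $i$, and a covariate $z$ that is uniform on $[0,1]$ at each. For a fixed vector $\varphi(z)$ of bounded orthonormal functions, the regressors are $f(i,z)=\sqrt G\,e_i\otimes\varphi(z)$, where $e_i$ is the $i$th unit vector. We call this the *site model*.

## 2. PROBLEM FORMULATION

Let $Q$ be a nonatomic probability measure on a standard Borel space $\chi$. Integrals, densities and essential suprema over $\chi$ refer to $Q$. We write $\|\cdot\|$ and $\|\cdot\|_p$ for the $L^2(Q)$ and $L^p(Q)$ norms, and $|\cdot|$ for the Euclidean norm. We put $0/0=0\cdot\infty=0$.

After a linear transformation, $\int ff'=I$. Then $\theta=\int fy$, and the leverage $s(x)=|f(x)|^2$ has mean $d$. We consider a sequence of models indexed by $n$ such that, for a fixed but arbitrary $\kappa$,

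$$s\le\kappa d,\qquad \log n=o(d),\qquad d\log n=o(n). \tag{2}$$

All $o(\cdot)$ terms below are uniform in $\sigma>0$, $\tau\ge0$ and $y$.

A *procedure* $\delta$ chooses $x_1,\dots,x_n$ one at a time, using earlier responses and any randomization, and then returns any estimate $\hat\theta$. The errors are independent $N(0,\sigma^2)$. As (1) says nothing about $y$ on null sets, we require the marginal law of each $x_i$ to have a density; replicates are allowed. Let $r_y$ be the average of these $n$ densities when the mean response is $y$.

The integrated mean squared error of $f'\hat\theta$ is $E|\hat\theta-\theta|^2+\|\psi\|^2$. Like NWZ we drop the second term, which no procedure affects, and define

$$\mathcal R(\delta,\tau)=\sup_{y:\,\|\psi\|\le\tau}E|\hat\theta-\theta|^2 .$$

We address two problems.

**P1)** Find the risk $\mathcal R^*(\tau)=\inf_\delta\mathcal R(\delta,\tau)$ of an oracle who knows $\tau$.

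**P2)** Find the price $\mathcal C_n=\inf_\delta\sup_{\tau\ge0}\mathcal R(\delta,\tau)/\mathcal R^*(\tau)$ of not knowing $\tau$.

In these infima $\delta$ may depend on $\sigma$. Our solution to P2) will not.

To state the solutions, let $\mathcal G$ be the set of $g\in L^2(Q)^d$ with $\int gf'=I$, and let $\lambda(g)$ be the largest eigenvalue of $\int(g-f)(g-f)'$. Think of sampling from a density $r$ and averaging $g(x)Y/r(x)$, after subtracting a preliminary fit. Define

$$\mathcal L_\tau(g,r)=\tau^2\lambda(g)+\frac{\sigma^2}{n}\int\frac{|g|^2}{r}+\frac{\tau^2}{n}\sup\frac sr . \tag{3}$$

The three terms represent bias, measurement error and sampling variation, and $\mathcal L_\tau$ is jointly convex. For $0\le\alpha\le1/e$, let $\mathcal D_\alpha$ be the set of densities $r\ge\alpha s/d$. These are the designs that draw at least a fraction $\alpha$ of the sample by leverage. Put

$$\Phi_\alpha(\tau)=\inf_{g\in\mathcal G,\,r\in\mathcal D_\alpha}\mathcal L_\tau(g,r),\qquad \Lambda_\alpha(\tau)=\inf_{r\in\mathcal D_\alpha}\mathcal L_\tau(f,r),\qquad u=(\sigma^2+\tau^2)\frac dn .$$

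**Remark 2.1.** The minimax loss of NWZ is $\Lambda_0(\tau)$. With $g=r(\int ff'r)^{-1}f$, the first two terms of (3) form the loss of Huber (1975) for ordinary least squares. At $\tau=0$ this is the I-optimality criterion.

## 3. SOLUTIONS

### 3.1. Solution to P1): $\tau$ known

**Lemma 1.** *For $0\le\alpha\le 1/e$:*

*(i) $u/\kappa\le\Phi_0(\tau)\le\Phi_\alpha(\tau)\le\min\{u,\ \Phi_0(\tau)/(1-\alpha)\}$;*

*(ii) $\Phi_\alpha(\tau_1)+\tau_2^2d/n\le\Phi_\alpha\big(\sqrt{\tau_1^2+\tau_2^2}\big)$, and $\Phi_\alpha(c\tau)\le c^2\Phi_\alpha(\tau)$ for $c\ge1$;*

*(iii) $\{1-2\sigma^2d/(n\tau^2)\}\Lambda_\alpha(\tau)\le\Phi_\alpha(\tau)\le\Lambda_\alpha(\tau)$ for $\tau>0$.*

**Theorem 1.** *Under (2), $\mathcal R^*(\tau)=(1+o(1))\Phi_0(\tau)$, uniformly in $\tau\ge0$.*

**Remark 3.1.** NWZ optimize over independent sampling followed by weighted least squares. By Lemma 1(iii), when $\tau^2\gg\sigma^2d/n$ no sequential design or nonlinear estimator improves on their value.

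### 3.2. Solution to P2): $\tau$ unknown

The *slope* $K(\delta)=\limsup_{\tau\to\infty}\mathcal R(\delta,\tau)/\tau^2$ measures protection against gross model errors. By Theorem 1 it is at least $(1-o(1))d/n$. The next lemma holds for every $n$. It shows that such protection forces a procedure to explore, however well the model appears to fit.

**Lemma 2.** *For every procedure, every $y\in L^2(Q)$ and every $B$ with $Q(B)>0$,*

$$K(\delta)\ \ge\ \frac{|\int_Bf|^2}{e\,Q(B)\,\big(1+n\int_Br_y\big)} .$$

The force of this bound depends on the geometry of $f$. We call the models *localized* if $\|f-\bar f\|^2=o(d)$ for some $\bar f$ that is constant on each of $o(n)$ cells partitioning $\chi$. The site model is localized (Section 5).

We call the models *diffuse* if, for each fixed $a>0$,

$$\sup_xQ\{\tilde x:\ |f'(x)f(\tilde x)|>a|f(x)||f(\tilde x)|\}=o(1/n). \tag{4}$$

The first-order model in $d-1$ independent, standardized, uniformly bounded predictors is diffuse, since by Hoeffding's inequality the left side of (4) is exponentially small in $d$.

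**Theorem 2.** *Assume (2), and let $\alpha=\alpha_n\in[1/4,1/e]$.*

*(i) There is a procedure $\delta_\alpha$, sampling in three batches and depending on neither $\sigma$ nor $\tau$, for which*

$$\mathcal R(\delta_\alpha,\tau)\le(1+o(1))\sup_{\tau_1^2+\tau_2^2\le\tau^2}\Big\{\Phi_\alpha(\tau_1)+\frac{\tau_2^2d}{e\alpha n}\Big\}. \tag{5}$$

*(ii) In localized models, every procedure with $K(\delta)\le(1+o(1))d/(e\alpha n)$ has $\mathcal R(\delta,\tau)\ge(1-o(1))\Phi_\alpha(\tau)$ for all $\tau$.*

*(iii) In diffuse models there is a procedure $\delta_0$, depending on neither $\sigma$ nor $\tau$, with $\mathcal R(\delta_0,\tau)\le(1+o(1))\Phi_0(\tau)$.*

**Theorem 3.** *Assume (2), and define*

$$\mathcal C_n^*=\inf_{1/4\le\alpha\le1/e}\ \max\Big\{\frac1{e\alpha},\ \sup_{\tau\ge0}\frac{\Phi_\alpha(\tau)}{\Phi_0(\tau)}\Big\}.$$

*(i) In all models $\mathcal C_n\le\mathcal C_n^*+o(1)$, and $\mathcal C^*_n\le1+1/e$. The procedure $\delta_{1/(e+1)}$ has $\mathcal R(\delta,\tau)\le(1+1/e+o(1))\mathcal R^*(\tau)$ for all $\sigma$ and $\tau$.*

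*(ii) In localized models $\mathcal C_n=\mathcal C_n^*+o(1)$. In diffuse models $\mathcal C_n\to1$.*

*(iii) For each $\kappa>2$ there is a site model in which $\liminf\mathcal C_n\ge1+(1-2/\kappa)/e$. In this model, procedures that choose all inputs before seeing any response pay at least $2-2/\kappa-o(1)$.*

*Proof.* By Lemma 1(ii), the supremum in (5) is at most $\Phi_0(\tau)$ times the maximum in the definition of $\mathcal C_n^*$. That maximum does not depend on $\sigma$, and by Lemma 1(i) it is at most $1+1/e$ when $\alpha=1/(e+1)$. With Theorem 1 this proves (i).

For (ii), take a procedure whose worst ratio $c_n\ge1$ is within $1/n$ of $\mathcal C_n$, and put $\alpha=1/(ec_n)$. By (i), $\alpha\in[1/4,1/e]$ for large $n$. Since $\mathcal R^*\le(1+o(1))u$, the slope is at most $(1+o(1))d/(e\alpha n)$. Theorems 1 and 2(ii) now give $c_n\ge(1-o(1))\sup_\tau\Phi_\alpha/\Phi_0$, so that $c_n\ge\mathcal C_n^*-o(1)$. The diffuse case follows from Theorems 1 and 2(iii).

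Part (iii) is proved in Section 5. ■

**Remark 3.2.** At $\alpha=1/e$ the supremum in (5) equals $\Phi_{1/e}(\tau)$, and the bounds of Theorem 2(i) and (ii) agree. Thus in localized models, among all procedures with asymptotically minimal slope, $\delta_{1/e}$ is asymptotically best at every $\tau$.

**Remark 3.3.** The optimal designs of NWZ satisfy $s/r\le\sqrt{\sup s}\int\sqrt s$. If this number, their $m_0$, is at most $ed$, then all these designs lie in $\mathcal D_{1/e}$. This is so whenever $\kappa\le e^2$. The single procedure $\delta_{1/e}$ then attains the minimax loss of NWZ for every $\nu$ at once.

**Remark 3.4.** For models that are neither localized nor diffuse we bound the price but do not determine it. Condition (2) excludes fixed $d$, and also polynomials of growing degree under uniform $Q$. We make no claim about computing time or small samples.

## 4. CONSTRUCTION OF THE PROCEDURES

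Fix an accuracy $\eta\in(0,1/10)$; at the end it will tend to zero slowly. From here on $C$ denotes constants depending only on $\kappa$ and $\eta$, the constants in $O(\eta)$ are absolute, and $n$ is large. Put

$$k=\big\lceil\sqrt{d\log n}\,\big\rceil,\qquad \tau_*^2=\sigma^2\sqrt{d/n}.$$

Let $\gamma=\gamma_n\to0$ satisfy $\gamma^{10}\ge\max\{(\log n)/d,\ (d\log n)/n\}$. For $\delta_0$ take $\alpha=0$, and let $\gamma$ decrease so slowly that (4) holds with $a=\gamma^2$.

The procedure selects its design from a short list.

**Lemma 3.** *There are $M\le2\lceil1/\eta\rceil$ pairs $(g_j,r_j)\in\mathcal G\times\mathcal D_\alpha$, not depending on $\sigma$ or $\tau$, with the following properties. Write $h_j=(g_j-f)/r_j$ and $S_j=\int h_jh_j'r_j$.*

*(a) For all $j$: $r_j\ge\eta/2$, $\ |g_j|/r_j+|h_j|\le C\sqrt d$, and $\|S_j\|_{\rm op}\le Cd/k$.*

*(b) For each $\tau$, some $j$ has $g_j=f$ and $\mathcal L_\tau(f,r_j)\le\Lambda_\alpha(\tau)+O(\eta)u$.*

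*(c) For each $\tau<\tau_*$, some $j$ has*

$$\tau^2\lambda(g_j)+\frac{\sigma^2}n\int\frac{|g_j|^2}{r_j}\le\Phi_\alpha(\tau)+O(\eta)u,\qquad \frac{\tau^2}n\sup\frac{|g_j|^2+|g_j-f|^2}{r_j}\le Cu\sqrt{d/n}.$$

Let $m=\lfloor\eta n/(10M)\rfloor$, $n_0=\lceil\gamma n\rceil$ and $n_1=\lfloor(1-\eta)n\rfloor$. The steps below use at most $n$ responses. The inputs for Steps 1–4 are chosen in advance and form the first batch.

1. *Centring.* Draw $m$ points from $Q$, redrawing them all until $m^{-1}\sum f(x_i)f'(x_i)\succeq I/2$. Observe their responses and compute the least squares estimate $\tilde\theta$. Subtract $f'(x)\tilde\theta$ from every later response.

2. *Threshold.* Draw $n_0$ points from $Q$, and put $t^2=\sum Y_i^2$ and $\hat u=t^2d/(n_0n)$. Write $Y^\flat=Y1\{|Y|\le t\}$ and $Y^\sharp=Y-Y^\flat$. Let $[Y]_t$ be $Y$ clipped to $[-t,t]$.

3. *Screening.* For each $j$ draw $m$ points from $r_j$, and observe two responses $Y_i,\tilde Y_i$ at each. *Admit* $j$ if
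$$\hat\Delta_j=\frac1{nm}\sum_i|h_j(x_i)|^2[Y_i]_t[\tilde Y_i]_t\le\sqrt\gamma\,\hat u .$$
Pairs with $g_j=f$ are always admitted.

4. *Selection.* For each $j$ draw two more samples of size $m$ from $r_j$. Let $D_{j1},D_{j2}$ be their averages of $h_jY^\flat$, and let $n\hat V_j$ be the average of $|g_jY^\flat/r_j|^2$ over the first. Let $\hat\jmath$ minimize $\hat\ell_j=D_{j1}'D_{j2}+\hat V_j$ over the admitted $j$, and put $(g,r)=(g_{\hat\jmath},r_{\hat\jmath})$. Let $\hat b$ be the point of least norm in $D_{\hat\jmath1}+\mathcal K$, where
$$\mathcal K=\{z\in\mathbb R^d:\ \|f'z\|_{\log n}\le\gamma\sqrt{d\hat u}\,\}.$$

5. *Main sample (second batch).* Draw $n_1$ independent points. With probability $\alpha$ a point comes from $s/d$, and otherwise it comes from $(r-\alpha s/d)/(1-\alpha)$. Let $W$ be the average of $gY^\flat/r$. A point of the first kind with $|Y|>t$ is an *alarm*.

6. *Follow-up (third batch).* Let $\mathcal S$ be the union, over the alarms $x$, of the sets
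$$\mathcal U(x)=\{\tilde x:\ |f'(x)f(\tilde x)|>\gamma^2|f(x)||f(\tilde x)|\}.$$
Draw $m$ points from the density $r^\sharp\propto s1_{\mathcal S}$, and let $W^\sharp$ be the average of $fY^\sharp/r^\sharp$. If $\int_{\mathcal S}s=0$, put $W^\sharp=0$.

The estimate is $\hat\theta=\tilde\theta+W-\hat b+W^\sharp$.

Steps 3 and 4 find a design suited to the visible part of $\psi$. Step 6 ensures that a spike seen even once is then measured accurately, so that only spikes missed altogether are costly. The correction $\hat b$ prevents the bias of the selected pair from lining up with a missed spike.

**Remark 4.1.** Several ingredients are borrowed. The redrawing in Step 1 is as in Dolbeault & Cohen (2022), and Step 3 is the classical use of replicates to isolate lack of fit. That risk estimation permits sharp adaptation in high dimensions is the lesson of Efromovich & Pinsker (1984). The definition of $\hat b$ is in the spirit of Candès & Tao (2007). The lower bounds use hidden bumps as in Bakhvalov (1959) and nearly Gaussian priors as in Pinsker (1980).

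## 5. CASE STUDY—ANALYSIS

Divide each site into $\lfloor\sqrt{n/d}\rfloor$ equal intervals. This gives $o(n)$ cells, and the cell averages of $\varphi$ converge to $\varphi$ in $L^2$. Hence the site model is localized. For straight lines one may take $\kappa=2$, so that Remark 3.3 applies.

Now let $\varphi$ be scalar. Then $d=G$ and $s=d\varphi^2$. Put $\kappa=\sup\varphi^2$ and $\varrho=1-\int\varphi^4/\kappa$.

**Proposition 1.** *In this model $\liminf\mathcal C_n\ge1+\varrho/e$. Procedures that choose all inputs before seeing any response have $\sup_\tau\mathcal R(\delta,\tau)/\mathcal R^*(\tau)\ge1+\varrho-o(1)$.*

*Proof of the first assertion.* Take $r$ uniform on the set where $\varphi^2$ is close to $\kappa$, and $g=rf/\int\varphi^2r$. This shows that $\Phi_0(0)\le\sigma^2d/(\kappa n)$.

Every $r\in\mathcal D_\alpha$ has $\int sr\le\alpha d\int\varphi^4+(1-\alpha)\kappa d=\kappa d(1-\varrho\alpha)$. By the Cauchy–Schwarz inequality,

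$$d^2=\Big(\int g'f\Big)^2\le\int\frac{|g|^2}r\int sr\qquad(g\in\mathcal G). \tag{6}$$

Thus $\Phi_\alpha(0)/\Phi_0(0)\ge1/(1-\varrho\alpha)$. The maximum of this and $1/(e\alpha)$ is smallest at $\alpha=1/(e+\varrho)$, where it is $1+\varrho/e$. Now apply Theorem 3(ii). ■

The second assertion is proved in the Appendix. To obtain Theorem 3(iii), let $\varphi^2=\kappa$ on a set of measure $\kappa^{-2}$, and let it be constant elsewhere. Then $\int\varphi^4\le2$, so that $\varrho\ge1-2/\kappa$.

## APPENDIX

For an integrable function $a\ge0$ write $\langle a\rangle=\alpha s/d+(1-\alpha)a/\int a$, with $\langle0\rangle=\langle1\rangle$. This density lies in $\mathcal D_\alpha$ and is at least $a/(2\int a)$.

*Proof of Lemma 1.* By (6), $\int|g|^2/r\ge d/\kappa$. Also $\sup s/r\ge\int s=d$. These facts and the form of (3) give the lower bound in (i), and (ii). The pairs $(f,s/d)$ and $(g,\langle r\rangle)$ give the upper bound in (i).

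For (iii), suppose that $\iota=2\sigma^2d/(n\tau^2)<1$, and put $\tilde r=(1-\iota)r+\iota\langle1\rangle$. By convexity,

$$\int\frac{s}{\tilde r}\le\int\frac{|g|^2}{(1-\iota)r}+\int\frac{|f-g|^2}{\iota\langle1\rangle}\le\frac1{1-\iota}\int\frac{|g|^2}r+\frac{2d\lambda(g)}\iota .$$

Hence $\mathcal L_\tau(f,\tilde r)\le\mathcal L_\tau(g,r)/(1-\iota)$. ■

*Proof of Lemma 2.* Fix a rational $p\in(0,1)$ and a large integer $J$ with $pJ$ an integer. By Lyapunov's convexity theorem, split $B$ into $J$ parts having equal measure and equal integrals of $f$. Let $A$ be the union of $pJ$ of them, chosen at random. Then $y+a1_A$ has parameter $\theta+ap\int_Bf$, and its model error has norm at most $\|y\|+a\sqrt{pQ(B)}$.

Run $\delta$ on $y$, independently of $A$, and let $N$ be the number of its inputs in $B$. If the run misses $A$, then the same run and the same $\hat\theta$ occur under $y+a1_A$. Divide the risk under $y+a1_A$ by $a^2$ and let $a\to\infty$. Fatou's lemma gives

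$$K(\delta)\,pQ(B)\ge P(\text{miss})\,p^2\Big|\int_Bf\Big|^2 .$$

As $J\to\infty$, $\liminf P(\text{miss})\ge E(1-p)^N\ge(1-p)^{EN}$. Finally $EN=n\int_Br_y$, and $\sup_pp(1-p)^b\ge1/\{e(1+b)\}$ for $b\ge0$. ■

*Proof of Lemma 3.* A pair with $\int|g|^2/r>d$ is no better than $(f,s/d)$ in any term of (3). For each $i=1,\dots,\lceil1/\eta\rceil$, consider the pairs in $\mathcal G\times\mathcal D_\alpha$ with $\int|g|^2/r\le i\eta d$. If there are any, list one that minimizes $\lambda(g)$ to within $\eta d/n$. If there are any with $g=f$, also list one of these that minimizes $\sup s/r$ to within $\eta d$. By rounding up the value of $\int|g|^2/r$ for a nearly optimal pair, we see that the list satisfies (b) and the first inequality in (c).

Now modify each listed pair. Put

$$r_j=(1-3\eta)r+\eta\{\langle1\rangle+\langle|g-f|\rangle+\langle|g-f|^2\rangle\}.$$

Since $\int|g|\le(\int|g|^2/r)^{1/2}\le\sqrt{2d}$, we have

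$$r_j\ge\eta/2,\qquad \frac{|f|+|g-f|}{r_j}\le C\sqrt d,\qquad \frac s{r_j}\le Cd,\qquad\frac{|g-f|^2}{r_j}\le Cd\lambda(g). \tag{A.1}$$

The matrix $\int(g-f)(g-f)'/r_j$ has trace at most $Cd$. Let $\Pi$ project on its $k$ leading eigenvectors, and put $g_j=f+(I-\Pi)(g-f)\in\mathcal G$. Then $\|S_j\|_{\rm op}\le Cd/k$, $\lambda(g_j)\le\lambda(g)$ and $|g_j-f|\le|g-f|$. This gives (a).

Moreover $|g_j|^2\le|g|^2+|\Pi f|^2$ and $\int|\Pi f|^2/r_j\le2k/\eta=o(d)$. So (b) and the first inequality in (c) persist. The second inequality in (c) follows from (A.1), because $\tau^2\lambda(g)\le Cu$ and $\tau^2d/n\le u\sqrt{d/n}$. ■

The next two lemmas supply the lower bounds. For $\phi:\chi\to\mathbb R^d$, let $\phi_\perp$ be its componentwise residual from the span of the regressors. Put $N(\phi)=\operatorname{tr}\{(\int\phi_\perp\phi_\perp')^{1/2}\}$, and note that $N(\phi)^2\le d\|\phi\|^2$.

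**Lemma A.1.** *Let $\phi$ and $v\ge0$ be bounded functions, let $w=\sigma^2+v$, and let $J>0$ satisfy $N(\phi)/\sqrt J+(\int v)^{1/2}\le\tau$. Then for every procedure*

$$\mathcal R(\delta,\tau)\ge\frac{\big(\int f'\phi-\sqrt k\,\|\phi\|\big)_+^2}{n\sup_y\int|\phi|^2r_y/w+(1+o(1))J},$$

*where the $o(1)$ depends only on $k$.*

*Proof.* We use the van Trees inequality (Gill & Levit 1995) in the following form. If $z\in\mathbb R^d$ has a compactly supported Lipschitz density $p$, and the data have a regular likelihood with information matrix $\mathcal I(z)$, then every estimator $T$ of $Az$ satisfies

$$E|T-Az|^2\ge\frac{(\operatorname{tr}A)^2}{E\operatorname{tr}\mathcal I(z)+\int|\nabla p|^2/p\,dz}. \tag{A.2}$$

If $v$ is not zero we may assume, by continuity, that the hypothesis holds strictly and that $\phi$ and $v$ take finitely many values.

*The prior.* Put $\tau_1=N(\phi)/\sqrt J$. Let $\Pi$ project on the $k$ leading eigenvectors of $\int\phi_\perp\phi_\perp'$, and put $\phi_1=(I-\Pi)\phi$ and $A=\int f\phi_1'$. Then $\operatorname{tr}A\ge\int f'\phi-\sqrt k\|\phi\|$.

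The matrix $S=(\int\phi_{1\perp}\phi_{1\perp}')^{1/2}/\tau_1$, read as 0 if $\tau_1=0$, has $\operatorname{tr}S\le\sqrt J$ and $\|S\|_{\rm op}\le\sqrt J/k$. After increasing $J$ by an arbitrarily small amount, we can add a positive multiple of $I$ to $S$ and keep these bounds. If $|Sz|\le1$, then $\phi_1'z$ has parameter $Az$ and model error of norm at most $\tau_1$.

Let $a=k^{-1/3}$, and let $p_0$ be the $N\big(0,(1-2a)^2S^{-1}/\sqrt J\big)$ density. Under $p_0$, $|Sz|^2$ has mean at most $(1-2a)^2$ and variance at most $2/k$. So $|Sz|\le1-a$ with probability at least $1-2a$. Put $\xi(z)=\min\{1,(1-|Sz|)_+/a\}$ and $p\propto\xi^2p_0$. Since $|\nabla\xi|\le a^2\sqrt J$, Minkowski's inequality gives

$$\int\frac{|\nabla p|^2}p\,dz\le\frac{\{2a^2+(1-2a)^{-1}\}^2}{1-2a}\,J=(1+o(1))J .$$

If $v=0$, apply (A.2) to $y=\phi_1'z$ and we are done.

*The rough component.* Otherwise, partition $\chi$ into cells on which $\phi$ and $v$ are constant. Let $\zeta$ be constant on each cell, with independent $N(0,v)$ values, and put $y=\phi_1'z+\zeta$. Let the largest cell measure tend to zero, with $n$ fixed. Then $\|\zeta\|^2\to\int v$ and $\int f\zeta\to0$ in mean square, so that (1) holds with probability tending to one. Therefore the projection $T$ of $\hat\theta$ on the compact convex set $\{Az:|Sz|\le1\}$ has $\limsup E|T-Az|^2\le\mathcal R(\delta,\tau)$.

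Now integrate out $\zeta$. Given the past, a response in a cell already visited $b$ times is normal, with a variance free of $z$ and a mean affine in $z$. Its information matrix has trace

$$\frac{\sigma^2|\phi_1|^2}{(\sigma^2+bv)(\sigma^2+(b+1)v)}\le\frac{|\phi|^2}w .$$

The scores are martingale differences, so $E\operatorname{tr}\mathcal I(z)\le n\sup_y\int|\phi|^2r_y/w$. Apply (A.2). ■

**Lemma A.2.** *Let $0\le\alpha\le1/e$. If $\sup_y\int(\alpha s/d-r_y)_+=o(1)$, then $\mathcal R(\delta,\tau)\ge(1-o(1))\Phi_\alpha(\tau)$.*

*Proof.* We have $r_y\le(1+o(1))\langle(r_y-\alpha s/d)_+\rangle$. So in Lemma A.1 we may replace the supremum over $r_y$ by one over $\mathcal D_\alpha$, at the cost of a factor $1+o(1)$.

*Case $\tau<\tau_*$.* For $q\in L^2(Q)^d$ define

$$F(q)=\inf\Big\{\tau^2\Big\|\int hh'\Big\|_{\rm op}+\frac{\sigma^2}n\int\frac{|q+h|^2}r:\ \int hf'=0,\ r\in\mathcal D_\alpha\Big\},$$

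and put $H=F(f)$. Mixing $r$ with a proportion $(d/n)^{1/4}$ of $s/d$ shows that $H\ge\Phi_\alpha(\tau)-o(u)$.

The function $F$ is convex and homogeneous of degree two, and $0\le F(q)\le2\sigma^2\|q\|^2/n$. It is therefore continuous and has a subgradient $2\phi$ at $f$. Homogeneity gives $\int f'\phi=H$, and then $2\int q'\phi-F(q)\le H$ for all $q$.

Put $q=g-h$, and maximize separately over $g\in L^2(Q)^d$ and over $h$ with $\int hf'=0$. By the duality of the operator and trace norms,

$$\frac n{\sigma^2}\int|\phi|^2r+\frac{N(\phi)^2}{\tau^2}\le H\qquad\text{for all }r\in\mathcal D_\alpha ,$$

with $N(\phi)=0$ if $\tau=0$. Hence $\phi$ is essentially bounded. Taking $r=\langle1\rangle$ gives $k\|\phi\|^2\le2k\sigma^2H/n=o(H^2)$. Lemma A.1, with $v=0$ and $J\downarrow N(\phi)^2/\tau^2$, yields $\mathcal R\ge(1-o(1))H$.

*Case $\tau\ge\tau_*$.* Let $\iota=(d/n)^{1/8}$. Choose $b$ so that $w=\max(\sigma^2,bs)$ and $v=w-\sigma^2$ satisfy $\int v=(1-\iota)^2\tau^2$. (This is in essence the threshold equation of Azriel 2023.) Choose $c>0$ so that $r^*=\max(\alpha s/d,\,c\sqrt{sw})$ is a density, and put $\phi=wf/(nr^*)$, which is bounded.

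The ratio $s/r^*$ attains its supremum wherever $v>0$. Thus

$$L:=\int f'\phi=\frac1n\int\frac{ws}{r^*}=\mathcal L_{(1-\iota)\tau}(f,r^*)\ge(1-\iota)^2\Phi_\alpha(\tau).$$

Next, $ws/r^{*2}\le c^{-2}$, with equality wherever $r^*>\alpha s/d$. So $\int(ws/r^{*2}-c^{-2})(r-r^*)\le0$ for $r\in\mathcal D_\alpha$, which says that $n\int|\phi|^2r/w\le L$.

Taking $r=\langle w\rangle$ gives $\|\phi\|^2\le2Lu/d$. It follows that $k\|\phi\|^2=o(L^2)$, and that $J=d\|\phi\|^2/(\iota\tau)^2\le4L(d/n)^{1/4}$. Lemma A.1 yields $\mathcal R\ge(1-o(1))L$. ■

**Lemma A.3.** *After Step 1, $E|\tilde\theta-\theta|^2\le Cu$, and for each fixed function $a\ge0$,*

$$E\int a\,(y-f'\tilde\theta)^2\le(1+o(1))\tau^2\sup a+C\sigma^2\frac dn\int a .$$

*Proof.* By the matrix Chernoff bound (Tropp 2012, Theorem 1.1), a draw is rejected with probability at most $d\exp\{-m/(8\kappa d)\}\le1/2$. Write $\tilde\theta-\theta=z_1+z_2$, the parts due to $\psi$ and to the errors. As $\int f\psi=0$, we have $E|z_1|^2\le8\kappa d\tau^2/m$. Given the inputs, $z_2$ has mean zero and covariance at most $2\sigma^2I/m$. The claims follow, since $y-f'\tilde\theta=(\psi-f'z_1)-f'z_2$, $\ \|\psi-f'z_1\|^2\le\tau^2+|z_1|^2$ and $s\le\kappa d$. ■

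*Proof of Theorem 1.* The lower bound is Lemma A.2 with $\alpha=0$.

For the upper bound take $\alpha=0$. Use the pair of Lemma 3(b) if $\tau\ge\tau_*$, and that of Lemma 3(c) otherwise. Carry out Step 1, and add to $\tilde\theta$ the average of $g_jY/r_j$ over $n_1$ points from $r_j$. The conditional bias is $\int(g_j-f)\psi$, so the risk is at most

$$\tau^2\lambda(g_j)+\frac1{n_1}E\int\frac{|g_j|^2}{r_j}\{\sigma^2+(y-f'\tilde\theta)^2\}.$$

By Lemmas A.3, 3 and 1(iii), this is at most $\Phi_0(\tau)+O(\eta)u+o(u)$. Since $u\le\kappa\Phi_0(\tau)$ and $\eta$ is arbitrary, the result follows. ■

*Proof of Theorem 2(ii).* Fix $y$ and put $D=\{r_y<\alpha s/d\}$. Let $B_1,B_2,\dots$ be the non-null intersections of $D$ with the $o(n)$ cells. As means minimize squared error,

$$\sum_i\frac{|\int_{B_i}f|^2}{Q(B_i)}\ge\int_Ds-\|f-\bar f\|^2 .$$

Applying Lemma 2 to each $B_i$ and summing gives $\int_Dr_y\ge\alpha\int_Ds/d-o(1)$. This is the hypothesis of Lemma A.2. ■

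*Proof of Theorem 2(i) and (iii).* Put $\beta=1/(e\alpha)$ in case (i) and $\beta=1$ in case (iii), and define

$$\Psi=\sup_{\tau_1^2+\tau_2^2\le\tau^2}\{\Phi_\alpha(\tau_1)+\beta\tau_2^2d/n\}.$$

In case (iii), $\Psi=\Phi_0(\tau)$ by Lemma 1(ii). We show that the procedure of Section 4 has risk at most $\Psi+O(\eta)u+o(u)$. The theorem follows on letting $\eta=\eta_n\to0$ sufficiently slowly.

**(a) Preliminaries.** From now on $y$, $\theta$ and $Y$ refer to the centred response; $\psi$ is unchanged. Put $\omega^2=\sigma^2+\|y\|^2$, and let $\mathcal F$ denote the data of Steps 1 and 2. Given $\mathcal F$, define the following for a fresh response at $x$:

- $y^\flat(x)$, $y^\sharp(x)$ and $\bar y(x)$ are the means of $Y^\flat$, $Y^\sharp$ and $[Y]_t$;
- $w^\flat(x)$ and $w^\sharp(x)$ are the second moments of $Y^\flat$ and $Y^\sharp$;
- $\pi(x)=P(|Y|>t)$, and $\bar\pi=\int\pi$.

Given Step 1, $\hat u$ has mean $\omega^2d/n$. Also $\bar\pi$ has mean at most $1/(n_0+1)$, by exchangeability and because $t\ge\max|Y_i|$. With Lemma A.3,

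$$E\hat u\le Cu,\qquad E\{d\omega^2(\bar\pi+1/n)\}\le Cu/\gamma. \tag{A.3}$$

Let $\mathcal E=\{t^2\ge n_0\sigma^2/2\}$. Given Step 1, $t^2/\sigma^2$ is stochastically at least $\chi^2_{n_0}$, so $\mathcal E^c$ has probability at most $e^{-n_0/16}$. On $\mathcal E^c$ the risk given $\mathcal F$ is at most $Cdn\omega^2$, since $|W|+|\hat b|\le C\sqrt d\,t$, $\ |\theta|\le\omega$, and $W^\sharp$ has second moment at most $d\omega^2$. As $n_0/\log n\to\infty$, the event $\mathcal E^c$ contributes $o(u)$. *All further statements and expectations are restricted to $\mathcal E$.*

On $\mathcal E$ we have $t\ge\sigma$, $\ \sigma^2d/n\le2\hat u$ and $dt^2/n^2\le2\gamma\hat u$. Where $|y|\le t/2$,

$$w^\sharp\le4E[\varepsilon^2;\,|\varepsilon|>t/2]\le\sigma^2/n^2. \tag{A.4}$$

Put $v=(w^\flat-\sigma^2)_+$. Since $w^\flat+w^\sharp=\sigma^2+y^2$, we obtain $v+w^\sharp=\max(y^2,w^\sharp)\le(1+8/n_0)y^2+\sigma^2/n^2$. Define $\tau_1^2=E\int v$ and $\tau_2^2=E\int w^\sharp$. By Lemma A.3,

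$$\tau_1^2+\tau_2^2\le(1+o(1))\tau^2+C\sigma^2d/n. \tag{A.5}$$

**(b) Screening and selection.** In this part we condition on $\mathcal F$. Put

$$b_j=\int(g_j-f)y^\flat,\quad V_j=\frac1n\int\frac{|g_j|^2w^\flat}{r_j},\quad\ell_j=|b_j|^2+V_j,\quad\Delta_j=\frac1n\int|h_j|^2\bar y^2r_j .$$

The statistic $\hat\Delta_j$ has mean $\Delta_j$. Since $E[Y]_t^2\le\sigma^2+\bar y^2$ and $|\bar y|\le t$, its variance is at most $C(\hat u^2/n+\gamma\hat u\Delta_j)$. Chebyshev's inequality gives

$$\Delta_jP(j\text{ admitted})=o(\hat u);\qquad P(j\text{ admitted})=1-o(1)\ \text{ if }\Delta_j\le\sqrt\gamma\,\hat u/2. \tag{A.6}$$

For the first statement, treat the cases $\Delta_j<2\sqrt\gamma\hat u$ and $\Delta_j\ge2\sqrt\gamma\hat u$ separately.

Fix $j$ and write $\xi_i=D_{ji}-b_j$. Split $\xi_1=\xi^G+\xi^R$, where $\xi^G=m^{-1}\sum h_j(x_i)\varepsilon_i$ and $\xi^R$ is the centred average of $h_j(Y^\flat-\varepsilon)$.

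As a function of $y$, $\bar y$ is odd and increasing, with derivative $P(|y+\varepsilon|\le t)\ge1/3$ on $[0,t]$. So $\min(|y|,t)/3\le|\bar y|\le|y|$. By (A.4), $E(Y^\flat-\varepsilon)^2\le y^2+\sigma^2/n^2$ where $|y|\le t/2$; elsewhere it is at most $4t^2$. In both cases it is at most $144\bar y^2+\sigma^2/n^2$. Hence

$$E|\xi^R|^2\le C\Delta_j+o(\hat u).$$

The covariance $\Sigma$ of $\xi_1$ therefore has Frobenius norm

$$\|\Sigma\|_F\le2\sigma^2\|S_j\|_F/m+2E|\xi^R|^2\le C\Delta_j+o(\hat u),$$

because $\|S_j\|_F^2\le\|S_j\|_{\rm op}\operatorname{tr}S_j\le Cd^2/k$.

Given the inputs, $\xi^G$ is $N(0,\sigma^2\hat S/m)$, where $\hat S=m^{-1}\sum h_jh_j'$ satisfies

$$E\|\hat S\|_{\rm op}\le\|S_j\|_{\rm op}+E\|\hat S-S_j\|_F\le Cd/k+Cd/\sqrt m\le Cd/k .$$

A standard normal variable has $L^p$ norm at most $\sqrt p$. So by Jensen's inequality,

$$E\|f'\xi^G\|_{\log n}^2\le C\,\frac{\log n}k\,d\hat u\le C\gamma^5d\hat u ,$$

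and $P(\xi^G\notin\mathcal K)\le C\gamma^3$. Also $E|\xi^G|^4\le C\hat u^2$. Since $\operatorname{dist}(\xi_1,\mathcal K)\le|\xi^R|+|\xi^G|1\{\xi^G\notin\mathcal K\}$, we get $E\operatorname{dist}(\xi_1,\mathcal K)^2\le C\Delta_j+o(\hat u)$.

Now define

$$R_j=\frac{\{b_j'(\xi_1+\xi_2)\}^2}{4\eta|b_j|^2}+|\xi_1'\xi_2|+\frac{(\hat V_j-V_j)^2}{4\eta V_j}+\operatorname{dist}(\xi_1,\mathcal K)^2 .$$

Then $|\hat\ell_j-\ell_j|\le\eta\ell_j+R_j$. The first two terms of $R_j$ have mean at most $C\|\Sigma\|_F$, and $\operatorname{var}\hat V_j\le C\gamma\hat uV_j$. So $ER_j\le C\Delta_j+o(\hat u)$.

Let $R$ be the sum of the $R_j$ over the admitted $j$. Steps 3 and 4 use independent samples, so (A.6) gives $ER=o(\hat u)$. By the definition of $\hat\jmath$,

$$(1-\eta)\ell_{\hat\jmath}\le(1+\eta)\ell_{\min}+2R,\qquad\text{where }\ell_{\min}=\min_{j\text{ admitted}}\ell_j. \tag{A.7}$$

Write $b=b_{\hat\jmath}$, and let $\mathcal P$ be the projection on the convex set $D_{\hat\jmath1}+\mathcal K$. Then $\hat b=\mathcal P0$, $\ |b-\mathcal Pb|\le\sqrt R$, $\ |\mathcal Pb-\mathcal P0|\le|b|$, and $\mathcal Pb-\mathcal P0\in2\mathcal K$. Thus

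$$|b-\hat b|\le|b|+\sqrt R,\qquad\operatorname{dist}(b-\hat b,\,2\mathcal K)\le\sqrt R. \tag{A.8}$$

**(c) A good pair is admitted.** We claim that, unconditionally,

$$E\ell_{\min}+\beta\tau_2^2d/n\le\Psi+O(\eta)u+o(u). \tag{A.9}$$

Suppose first that $\tau\ge\tau_*$. Put $\tilde\tau^2=\tau_1^2+\sigma^2(d/n)^{3/4}$, and take $j$ from Lemma 3(b) for $\tilde\tau$. This $j$ is admitted and has $b_j=0$. As $w^\flat\le\sigma^2+v$, Lemma 1(iii) gives

$$E\ell_j\le\mathcal L_{\tilde\tau}(f,r_j)\le\Phi_\alpha(\tilde\tau)+O(\eta)u+o(u).$$

By (A.5), $\tilde\tau^2+\tau_2^2\le(1+o(1))\tau^2$. So (A.9) follows from Lemma 1(ii).

Suppose next that $\tau<\tau_*$. Then $\tau_2^2$ and $E\|y\|^2$ are $o(\sigma^2)$. Take $j$ from Lemma 3(c). By Lemma A.3,

$$EV_j\le\frac{\sigma^2}n\int\frac{|g_j|^2}{r_j}+o(u),\qquad E\Delta_j\le C\gamma^5\frac{\sigma^2d}n,\qquad E\sup|f'\theta|^2\le\frac{C\sigma^2d^2}n=o(n_0\sigma^2).$$

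Let $\mathcal E_1$ be the event that $j$ is admitted and $\sup|f'\theta|\le t/4$. By Markov's inequality and (A.6), its probability tends to one.

On $\mathcal E_1$ we have $|y^\flat-f'\theta|\le|\psi|+\sigma/n$. Where $|y|\le t/2$ this follows from (A.4). Elsewhere $|\psi|\ge|f'\theta|$, and it suffices to note that $y^\flat$ lies between 0 and $y$, because the error density is symmetric and unimodal. Since $\int(g_j-f)f'=0$ and $\int|g_j-f|\le C\sqrt d$, it follows that

$$|b_j|\le\tau\sqrt{\lambda(g_j)}+C\sigma\sqrt d/n\qquad\text{on }\mathcal E_1 .$$

Off $\mathcal E_1$, any listed pair with $g=f$ shows that $\ell_{\min}\le C\omega^2d/n$, and this contributes $o(u)$. Thus $E\ell_{\min}\le\Phi_\alpha(\tau)+O(\eta)u+o(u)$, which proves (A.9).

In particular, by (A.3) and (A.7), $ER=o(u)$ and $E\ell_{\hat\jmath}\le Cu$.

**(d) The spikes that are missed.** Put $\mu=\int_{\mathcal S^c}fy^\sharp$, and note that $|y^\sharp|\le\sqrt{w^\sharp\pi}$. Write $|\mu|^2$ as a double integral over $x,\tilde x\in\mathcal S^c$.

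The pairs with $\tilde x\notin\mathcal U(x)$ contribute at most $\gamma^2(\int|f||y^\sharp|)^2\le\gamma^2\kappa d\,\omega^2\bar\pi$. For the other pairs, which form a symmetric set, the integrand is at most

$$\tfrac12\{w^\sharp(x)s(\tilde x)\pi(\tilde x)+w^\sharp(\tilde x)s(x)\pi(x)\}.$$

With $p(x)=\int_{\mathcal U(x)}\pi s/d$, we obtain

$$|\mu|^2\le\gamma^2\kappa d\,\omega^2\bar\pi+d\int_{\mathcal S^c}w^\sharp p .$$

Given the first batch, each point of the main sample is an alarm in $\mathcal U(x)$ with probability $\alpha p(x)$. So $x\notin\mathcal S$ with probability $(1-\alpha p(x))^{n_1}$. Moreover

$$p(1-\alpha p)^{n_1}\le\beta/n_1 .$$

In case (i) this is the bound $\max_ppe^{-\alpha n_1p}=1/(e\alpha n_1)$, and in case (iii) it follows from (4). With (A.3),

$$E|\mu|^2\le\beta\tau_2^2d/n_1+o(u). \tag{A.10}$$

**(e) The total error.** Put $\zeta=W-\int gy^\flat$ and $\zeta^\sharp=W^\sharp-\int_{\mathcal S}fy^\sharp$. The error of $\hat\theta$ is

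$$(b-\hat b)+\zeta-\mu+\zeta^\sharp .$$

Given the first batch, $\zeta$ has mean zero and second moment at most $(n/n_1)V_{\hat\jmath}$. Given the first two batches, $\zeta^\sharp$ has mean zero and second moment at most $(\omega^2/m)\int_{\mathcal S}s$.

Orthonormality of $f$ gives $\int_{\mathcal U(x)}s\le\gamma^{-4}$, and the expected number of alarms given $\mathcal F$ is at most $\kappa n\bar\pi$. So by (A.3),

$$E|\zeta^\sharp|^2\le Cu/(\gamma^5d)=o(u).$$

Two cross terms remain. First, given the first batch, $\mu$ depends only on the record $\mathcal H$ of which points are alarms and where these lie. Let $a\le1/e$ be the probability of an alarm, and $\hat a$ the proportion of alarms. An alarm contributes zero to $W$, so

$$E(\zeta\mid\mathcal H)=\frac{a-\hat a}{1-a}\int gy^\flat .$$

This has second moment at most $(|b|+\omega)^2/n_1$, whose mean is $o(u)$. As $E|\mu|^2\le Cu$, we get $E\zeta'\mu=o(u)$.

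Second, by (A.8), $b-\hat b$ is within $\sqrt R$ of some $z\in2\mathcal K$. By Hölder's inequality,

$$|z'\mu|\le\int|f'z|\sqrt{w^\sharp\pi}\le\|f'z\|_{\log n}\ \omega\,\bar\pi^{1/2-1/\log n}\le2e\gamma\sqrt{\hat u}\,\sqrt{d\omega^2(\bar\pi+1/n)} .$$

By (A.3) this has mean at most $C\sqrt\gamma\,u$. Also $E\sqrt R\,|\mu|=o(u)$. Hence $E(b-\hat b)'\mu=o(u)$.

Using (A.8) and (A.10), the risk is therefore at most

$$\frac n{n_1}\Big(E\ell_{\hat\jmath}+\beta\tau_2^2\frac dn\Big)+o(u).$$

By (A.7) and (A.9), this is at most $\Psi+O(\eta)u+o(u)$. ■

*Proof of the second assertion of Proposition 1.* Here $r_y=r$ does not depend on $y$. Suppose that the worst ratio is at most a constant $c$ along a subsequence. By Theorem 1, $\mathcal R(\delta,\tau)\le(c+o(1))u$ for all $\tau$. Fix $0<b<1/c$, and put $D=\{r<bs/d\}$ and $a=\int_Ds/d$.

We first show that $a\to0$. If not, pass to a subsequence on which $a$ is bounded away from zero. With $\iota=(d/n)^{1/8}$, apply Lemma A.1 to

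$$\phi=f1_D,\qquad v=(1-\iota)^2\tau^2\frac{s1_D}{ad},\qquad J=\frac{ad^2}{(\iota\tau)^2}.$$

The numerator is $(1-o(1))a^2d^2$. As $\int_Dr\le ab$, the denominator is at most $(1+o(1))na^2bd/\tau^2$. So $\mathcal R(\delta,\tau)\ge(1-o(1))\tau^2d/(bn)$, which is a contradiction for large $\tau$.

It follows that

$$\kappa d-\int sr=\int(\kappa d-s)r\ge\frac bd\int_{D^c}(\kappa d-s)s\ge b\kappa d\,(\varrho-o(1)).$$

Lemma A.1, with $\phi=f$, $v=0$ and $J\downarrow0$, gives $\mathcal R(\delta,0)\ge(1-o(1))\sigma^2d^2/(n\int sr)$. Since $\mathcal R^*(0)\le(1+o(1))\sigma^2d/(\kappa n)$, we conclude that $c\ge1/(1-b\varrho)$. Letting $b\uparrow1/c$ gives $c\ge1+\varrho$. ■
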